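# Watching Is as Good as Talking: Minimax Cooperative Bandits over Lossy and Delayed Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network face the same stochastic bandit, and what they send each other may be lost, delayed or corrupted. We determine the minimax group regret for every connected graph and every i.i.d. law of losses and delays, up to polylogarithmic factors and the cost of each agent trying each arm once. The answer is an explicit functional of first-passage percolation on the graph. The lower bound allows messages of unlimited size. The matching algorithm composes no messages at all: an agent only sees, through the same unreliable links, which arms its neighbors played. Thus forwarding does not improve the rate, and corrupting the transmitted rewards does not worsen it. This contradicts a published network-dependent lower bound. We also determine the rate when an adversary can rewrite a bounded number of entire messages on every link.

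## 1 Introduction

In a cooperative bandit problem, $N$ agents on a graph $G$ play the same $K$-armed bandit for $T$ rounds. A central controller can achieve group regret of order $\sqrt{KNT}$, whereas isolated agents suffer $N\sqrt{KT}$. The basic question is where a given network, with given imperfections, lies between these extremes.

Madhushani, Dubey, Leonard and Pentland (2021) studied this question for link failures, random delays and corrupted rewards. In their protocol, agents share arm–reward pairs, which travel for at most $\gamma$ hops. They gave a separate algorithm for each imperfection, with bounds that depend on clique covering or domination numbers. Their link-failure bound has the order of isolated learning once half of the messages are lost. Their corruption bound has a term linear in $T$, which they conjectured to be necessary. They also stated a minimax lower bound that grows with Turán's estimate of the independence number. This leaves open which costs come from the network and which come from the algorithms.

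**Contributions.** We treat the three imperfections together with one algorithm, Bracket Signalling (`BRS`).

First, we define a quantity $\Lambda$ that measures how long the agents must wait before enough samples could have reached them. On every connected graph and under every i.i.d. law of losses and delays, `BRS` has group regret $\widetilde O(\Lambda+NK)$. Each agent uses only its own rewards and the arms played by its immediate neighbors.

Second, we show that every policy has worst-case group regret at least $\Lambda/64$, even with unlimited messages. For example, suppose that $G$ is connected and $d$-regular, and that messages get through with probability $p$. Up to logarithmic factors and $NK$, the minimax regret is then
$$\sqrt{KNT}+N\sqrt{K\min\{T,1/(pd)\}},$$
whatever the diameter, spectral gap or independence number of $G$.

Finally, if an adversary may rewrite $M$ whole messages on every link, the corresponding rate is $\sqrt{KNT}+N\sqrt{K\min\{M,T\}}$.

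**Related Work.** Over reliable links, consensus algorithms attain the centralized rate plus a spectral term (Martínez-Rubio et al., 2019; Landgren et al., 2021). Barnea et al. (2025) use explicit messages to obtain individual regret $\widetilde O(\sqrt{KT/N}+K)$ on every connected graph, and they prove a lower bound of order $\sqrt{KT/N}+\sqrt K$. For reliable links we recover the corresponding group rate without messages. When agents see only their neighbors' arms and rewards, Kolla et al. (2018) obtain bounds proportional to the domination number by imitating leaders.

Random links are also studied by Madhushani and Leonard (2020) and, with heterogeneous rewards and explicit messages, by Xu and Klabjan (2023) and Liu et al. (2025). Shi (2026) corrupts the agents' own observations, in which case a cost linear in the corruption is unavoidable. Chawla et al. (2020) restrict messages to arm labels, but their agents need not play the arm that they name.

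Signalling through actions is familiar from bandits with collisions, where Boursier and Perchet (2019) used it to overturn earlier lower bounds. We borrow that idea, along with phased elimination (Auer and Ortner, 2010) and waves of beeps (Ghaffari and Haeupler, 2013). The percolation and graph decomposition tools are credited where they are used.

## 2 Preliminaries

**Notation.** The graph $G=(V,E)$ is simple, undirected and connected, with $N\ge2$ vertices. Agent $v$ has degree $d_v$. The minimum and average degrees are $d_{\min}$ and $\bar d$. Put $L=\lceil20\log_2(NKT)\rceil$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide an absolute constant and an absolute power of $L$.

**Problem Setting.** There are $K\ge2$ arms with unknown reward distributions on $[0,1]$ and means $\mu_k$. Fix an optimal arm $k^\star$. The *gap* of arm $k$ is $\mu_{k^\star}-\mu_k$. In round $t$, agent $v$ plays an arm $A_v(t)$ and observes a fresh reward from it.

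**Networked Communication.** After each round, every agent sends a message to each neighbor. A message sent after round $t$ is available from the start of round $t+\tau$, and the receiver knows its sender and sending round. The *latencies* $\tau\in\{1,2,\dots,\infty\}$ are i.i.d. over directed edges and rounds, and are independent of the rewards. The value $\infty$ means loss. We write $q_s=\mathbb P(\tau\le s)$ and assume that $q\not\equiv0$.

We compare two models.

- **Talking.** A message is an arbitrary function of the sender's history.
- **Watching.** The message sent by $v$ after round $t$ is $A_v(t)$.

The protocol of Madhushani et al. (2021) lies between them for every $\gamma\ge1$.

**Regret.** The group regret is
$$\mathsf{Reg}_G(T)=\mathbb E\sum_{v\in V}\sum_{t\le T}\big(\mu_{k^\star}-\mu_{A_v(t)}\big).$$
Its minimax values in the two models are $\mathsf R_{\rm talk}\le\mathsf R_{\rm watch}$. Policies may randomize, and may depend on $G,q,K,T$ and the agent's position.

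**Definition 1 (Waiting time).** Let $Q(s)=q_1+\dots+q_s$. For $c\ge1$, let $\theta(c)=\min\{s:Q(s)\ge1/c\}$.

This is roughly the time until the first of $c$ links delivers something. For pure link failures, $q_s=p$ and $\theta(c)=\lceil1/(pc)\rceil$. If the surviving messages also have mean latency $\bar\tau$, Markov's inequality gives $\theta(1)=O(\bar\tau+1/p)$.

**Definition 2 (Reach).** A *rumor* is repeated in every round, on all links, by every agent that knows it. Let $\mathcal I_v(t)$ be the set of agents $u$ such that a rumor known to $u$ at the start of round 1 is known to $v$ at the start of round $t$. The *reach* $n_v(t)$ is the least $n$ with $\mathbb P(|\mathcal I_v(t)|\le n)\ge1/2$.

**Definition 3 (Percolation complexity).** Let
$$t_v(\Delta)=\max\{t\le T:\ t\,n_v(t)\le K/\Delta^2\},\qquad \Lambda=\sup_{0<\Delta\le1}\ \Delta\sum_{v\in V}t_v(\Delta).$$

Until round $t_v(\Delta)$, too few samples are within reach of $v$ to find an arm that is better than the rest by $\Delta$.

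**Organization.** Section 3 treats losses, delays and corrupted rewards. Section 4 treats fully corrupted messages. Section 5 gives the lower bound and the resulting rates. The main text contains sketches, and the appendices contain complete proofs.

## 3 Bracket Signalling for Link Failures and Delays

Replacing messages by actions raises three difficulties. Every signal is a pull, so it must use a good arm. On a lossy graph, a rumor can travel much faster than it could along any fixed path, because it uses whichever links happen to work. The lower bound allows all data to travel at that speed, whereas a working link now carries a single arm label. Lastly, an agent shows the same action to all its neighbors, so it cannot quickly give them separate instructions.

**Brackets.** Each agent holds a *bracket*, which is a pair of arm labels $k^-\le k^\star\le k^+$. We call them the low and high arms. The bracket has *accuracy* $\epsilon$ if both arms have gap at most $\epsilon$. If $k^-<k^+$, the two arms form a cheap binary alphabet. If $k^-=k^+$, the agent knows an optimal arm and is *settled*.

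**Panels.** Exploration is done by *panels*. A panel has $\ell$ distinct *hubs*, each with $w$ *helpers* in its closed neighborhood. The helper sets are disjoint, and the *size* of the panel is $m=\ell w$. Only the hubs need to send information over long distances. A panel runs an elimination procedure, called a *survey*, which returns the smallest and largest surviving labels.

> **Algorithm 1: `BRS`.** Every agent starts with the bracket $(1,K)$. For $r=K,2K,4K,\dots\le T$, run a phase of $\widetilde O(r)$ rounds.
>
> 1. *Short phase, if $r<8L^3\theta(1)$.* Well-connected teams agree on a common bracket and run surveys. Other agents copy brackets from their neighbors, or survey alone.
> 2. *Long phase, otherwise.* Agents show their brackets to their neighbors, and knowledge of $k^\star$ spreads from the settled agents. Each cluster in a precomputed cover runs a survey, unless its root has learned $k^\star$.
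>
> An agent with no task plays its low arm. Lemmas 7–9 specify all the steps.

**Theorem 1 (`BRS` Regret).** For every $G,q,K,T$ and every instance, `BRS` runs in the watching model and satisfies
$$\mathsf{Reg}_G(T)=\widetilde O(\Lambda+NK).$$

*Proof sketch.* A panel of size $m$ reaches accuracy $O(\sqrt{K/(mr)})$ in phase $r$, so each agent that it serves pays $\widetilde O(\sqrt{Kr/m})$. Agent $v$ initially hears nothing for about $\theta(d_v)$ rounds, and $\Lambda+NK$ already accounts for the resulting cost $\sqrt{K\theta(d_v)}$. It therefore suffices, in an amortized sense, to supply panels of size $\min\{n_v(r),r/\theta(d_v)\}$.

In short phases, expanding subgraphs supply such panels. For long phases, we show that random passage times are controlled by distances in a deterministic graph, so signals can follow a fixed timetable at nearly the speed of a rumor. This leaves time for about $r/\theta(1)$ hubs, which we choose greedily. Either their helpers cover half of the region, or the region has so many low-degree agents that their initial waiting pays for the phase. ∎

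**Remark 1 (Corrupted rewards).** `BRS` never reads a transmitted reward. Theorem 1 therefore holds in the corruption model of Madhushani et al. (2021), for every corruption level and without knowledge of it. Their conjectured linear term can already be avoided by ignoring all messages. Theorem 1 shows that it can be avoided while keeping the benefit of cooperation.

**Remark 2 (Knowledge of the links).** A lower estimate of $q$ is enough to run the algorithm. If each directed edge has its own law $q'\ge q$, the bound computed from $q$ still holds. Indeed, events (E1)–(E4) in Appendix A are monotone in the latencies, and Lemma 7 only needs the latencies to be identically distributed along each edge.

## 4 Majority Decoding for Adversarial Links

We now let the adversary falsify the arms as well. Suppose that all latencies equal 1, but that an adversary who sees everything may delete or rewrite up to $M$ messages on each directed edge. The agents know $M$.

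**Theorem 2 (Regret with adversarial links).** In both the talking and the watching model, the minimax group regret $\mathsf R$ satisfies
$$\mathsf R+NK=\widetilde\Theta\Big(\sqrt{KNT}+N\sqrt{K\min\{M,T\}}+NK\Big).$$

*Proof sketch.* Repeating each signal $2M+1$ times turns corruption into delay. The repetitions are cheap because they use bracket arms. Conversely, the adversary can isolate every agent for $M$ rounds. ∎

## 5 Lower Bounds and Minimax Rates

**Theorem 3 (Minimax Rate).** For every $G,q,K,T$,
$$\frac{\Lambda}{64}\ \le\ \mathsf R_{\rm talk}\ \le\ \mathsf R_{\rm watch}\ \le\ \widetilde O(\Lambda+NK).$$

*Proof sketch.* The upper bound is Theorem 1. For the lower bound, with probability at least one half the first $t$ decisions of $v$ depend on at most $t\,n_v(t)$ rewards. We apply the usual change of measure to these rewards. ∎

Since $\Lambda\ge N$, the additive term is absorbed when $K$ is fixed. On many graphs the rate has a closed form.

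**Corollary 1 (Explicit rates).** Let $F(d)=\sqrt{KNT}+N\sqrt{K\min\{T,\theta(d)\}}+NK$. Then
$$\mathsf R_{\rm watch}=\widetilde O\big(F(d_{\min})\big),\qquad \mathsf R_{\rm talk}+NK=\widetilde\Omega\big(F(\bar d)\big).$$
The bounds match whenever $\bar d=O(d_{\min})$. This includes all regular graphs, trees and planar graphs.

**Remark 3 (An earlier lower bound).** The second part of Theorem 6 of Madhushani et al. (2021) asserts regret $\Omega(\sqrt{\alpha^\star KNT})$ for "agnostic decentralized" policies, where $\alpha^\star=N/(1+\bar d)$ when $\gamma=1$. On a cycle with perfect links, $K=2$ and $T=N$, this is $\Omega(N^{3/2})$. Corollary 1 gives $\widetilde O(N)$.

Their assumption requires an agent's decision to be independent of a neighbor's earlier decisions, given that neighbor's arms and rewards. This holds for `BRS`, since those decisions are the arms. The bound therefore fails for the class as defined, although it may hold for a narrower class that treats messages purely as samples. Its proof counts only the rewards drawn within $\gamma$ hops, whereas nearby arms can depend on distant rewards.

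## 6 Conclusions

Up to logarithmic factors and an additive $NK$, the minimax cost of losses and delays is determined by how fast a rumor spreads. Agents can attain this cost simply by watching each other. The guarantee concerns group regret, and the algorithm needs the graph and an estimate of the latency law. We have not optimized the power of the logarithm, which is large, or the cost of the precomputation. Adapting to an unknown network and giving matching guarantees to every individual agent remain open.

## A Proof of Theorem 1

If $T<K$, the regret is at most $NK$, so assume $T\ge K$. Each agent replaces every reward by a Bernoulli variable with that mean, so that sums of rewards are integers. A *word* is a string of $O(L)$ bits, enough for two arm labels and such a sum. All tasks take place in windows of rounds fixed in advance, and messages from earlier windows are disregarded. Put
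$$a=L\theta(1),\qquad \kappa=4L^2,\qquad b=\kappa a,\qquad \Gamma=\sum_v\sqrt{K\min\{T,\theta(d_v)\}}.$$
A phase is short exactly when $r<2b$.

Since $q$ is nondecreasing, $Q(js)\ge jQ(s)$ for integers $j\ge1$. Hence the nonincreasing function $\theta$ satisfies
$$\theta(c)\le j\,\theta(jc).\tag{1}$$
A directed edge *delivers* in a window if some message sent during the window is available when the next window starts. For a window of length $s$, this fails with probability $\prod_{i\le s}(1-q_i)\le e^{-Q(s)}$. In particular,
$$\mathbb P\big(\text{no delivery in a window of length }j\theta(c)\big)\le e^{-j/c}.\tag{2}$$

We first identify the costs that $\Lambda$ can absorb.

**Lemma 1.** For any integers $s_v\in[1,T]$,
$$\sum_v\sqrt{Ks_v/n_v(s_v)}\le NK+2L\Lambda.$$
Moreover, $\Gamma=\widetilde O(\Lambda+NK)$.

*Proof.* If $s_vn_v(s_v)\le K$, the term of $v$ is at most $K$. Otherwise it equals $s_v\Delta_v$, where
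$$\Delta_v=\sqrt{K/(s_vn_v(s_v))}\in[(NT)^{-1/2},1).$$
Round $\Delta_v$ down to a power of two $\Delta$. Then $t_v(\Delta)\ge s_v$, so the agents with a given $\Delta$ contribute at most $2\Lambda$. There are at most $L$ values of $\Delta$.

Now take $s_v=\min\{T,\theta(2d_v)\}$. The probability that $v$ has received any message by the start of round $s_v$ is at most $d_vQ(s_v-1)<1/2$. Thus $n_v(s_v)=1$. By (1), $\min\{T,\theta(d_v)\}\le2s_v$, which gives the second claim. ∎

The next two lemmas construct the teams for the short phases. Write $e(S)$ for the number of edges of $G$ inside $S$. The extremal choice below follows Komlós and Szemerédi (1996) and Tomon (2024). The time reversal is standard in rumor spreading (Chierichetti et al., 2010).

**Lemma 2.** Let $c\ge1$, and let $S_0\ne\emptyset$ satisfy $e(S_0)\ge c|S_0|$. Then some $S\subseteq S_0$ with $|S|\ge c$ has the following property. For all $u,v\in S$, a rumor started by $u$ and relayed only inside $S$ reaches $v$ within $512L^2\theta(c)$ rounds, with probability at least $1-2e^{-L}$.

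*Proof.* Put $\alpha=1/L$ and $\eta=\alpha/8$. Choose a nonempty $S\subseteq S_0$ that maximizes $\beta=e(S)/|S|^{1+\alpha}$, and let $n=|S|$. Since $N^\alpha\le2$, we have $\beta\ge c/2$. Hence $e(S)\ge cn/2$, and so $n\ge c$.

Let $X\subset S$ have size $x\in[1,n/2]$, and let $d_X(z)$ be the number of neighbors of $z$ in $X$. We claim that
$$\sum_{z\in S\setminus X}\min\{1,d_X(z)/c\}\ge\eta x.\tag{3}$$
Let $Y=\{z\in S\setminus X:d_X(z)\ge c\}$ and $y=|Y|$. Let $f$ be the number of edges between $X$ and $S\setminus(X\cup Y)$. The left side of (3) is $y+f/c$, so we may assume $y\le\eta x$. We have $e(S)\le e(S\setminus X)+e(X\cup Y)+f$. The maximality of $\beta$ therefore gives
$$f\ge\beta\big[n^{1+\alpha}-(n-x)^{1+\alpha}-(x+y)^{1+\alpha}\big]\ge\beta n^\alpha\Big[x-(x+y)\Big(\frac{x+y}{n}\Big)^{\alpha}\Big].$$
Here $x+y\le e^\eta x$ and $(x+y)/n\le9/16<e^{-1/2}$. The last factor in square brackets is thus at least $x(1-e^{-3\alpha/8})\ge\alpha x/4$. So $f\ge\eta cx$, which proves (3).

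Divide time into blocks of $\theta(c)$ rounds. Slow the rumor down so that it moves one hop per block, along the edges that deliver in that block. Suppose that $x\le n/2$ agents are informed. The number $Z$ of agents informed in the next block is a sum of independent indicators, and (2) and (3) give $\mathbb EZ\ge\eta x/2$. Consequently,
$$\mathbb Ee^{-Z/x}\le\exp\big(-(1-e^{-1/x})\mathbb EZ\big)\le e^{-\eta/4}\le1-\eta/8.$$
Since $1/(1+z)\le(1+e^{-z})/2$ for $z\ge0$, we obtain $\mathbb E[x/(x+Z)]\le1-1/(128L)$.

The expectation of $\mathbf 1\{x\le n/2\}/x$ therefore shrinks by this factor in every block. After $256L^2$ blocks, a strict majority of $S$ is informed, except with probability $Ne^{-2L}\le e^{-L}$.

Deliveries are i.i.d. over directed edges and blocks, so we may reverse both time and the edges. With the same probability bound, a strict majority of $S$ can therefore reach $v$ during the next $256L^2$ blocks. The two majorities intersect. ∎

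**Lemma 3.** We can give each agent $v$ a *class* $c_v\in\{1,2,4,\dots\}$, and partition $V$ into *teams* and at most $L^2$ ordered layers of *listeners*, with the following properties.

1. The members of a team share a class $c$. The team has at least $c$ members and has the spreading property of Lemma 2.
2. A listener of class $c$ has at least $c$ *parents*. These are neighbors of class at least $c$ that lie in teams or in earlier layers.
3. We have $\sum_v\sqrt{K\min\{T,\theta(c_v)\}}\le10L\Gamma$.

*Proof.* Start with $U=V$. For $c=2^{\lfloor\log_2N\rfloor},\dots,2,1$, perform two steps.

- While some nonempty $S_0\subseteq U$ has $e(S_0)\ge c|S_0|$, use Lemma 2 to remove a team of class $c$ from $U$.
- Then repeat the following $L$ times. Remove from $U$, as a new layer of class $c$, all agents with at least $c$ neighbors outside $U$.

The agents that remain at the end form singleton teams of class 1. Properties 1 and 2 hold by construction.

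During the second step, $e(U)<c|U|$ whenever $U\ne\emptyset$. Hence fewer than a quarter of the agents in $U$ have $8c$ or more neighbors in $U$. If at least half of $U$ has degree at least $9c$ in $G$, the next layer therefore removes at least a quarter of $U$. Since $(3/4)^LN<1$, the step ends with $|U|\le2\,\#\{v:d_v<9c\}$. Applying this to class $2c$ gives
$$\#\{v:c_v=c\}\le2\,\#\{v:d_v<18c\}.$$
For the top class, this inequality is trivial.

Let $f(c)=\sqrt{K\min\{T,\theta(c)\}}$. By (1), $f(c)\le5f(d_v)$ whenever $d_v<18c$. Each of the at most $L$ classes thus contributes at most $10\Gamma$. ∎

We turn to the geometry of the long phases. Let $D(u,v)$ be the number of rounds that a rumor needs to travel from $u$ to $v$. When an agent first learns the rumor, the latencies of its subsequent messages are fresh. Hence $D(u,\cdot)$ has the law of the shortest-path distance from $u$ when the directed edges have i.i.d. lengths $W$ with
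$$\mathbb P(W>s)=\prod_{i\le s}(1-q_i).$$
By reversing the edges, $D(u,v)$ and $D(v,u)$ have the same law.

Define a deterministic graph $H$ on $V$ by joining $u\ne v$ when $\mathbb P(D(u,v)\le2a)\ge2^{-L}$. By (2), $H$ contains $G$. For the rest of this appendix, $\operatorname{dist}$ and the balls $B(\cdot,\cdot)$ refer to $H$.

The next lemma shows that a crossing which is merely possible in $2a$ rounds is nearly certain in $b$ rounds. Its proof adapts the monotone hitting-time argument of Aldous (2016).

**Lemma 4.**

1. If $uv$ is an edge of $H$, then $\mathbb P(D(u,v)>b)\le2^{-L}$.
2. For each $u$, with probability at least $1-2N^22^{-L}$, every $v$ satisfies $\operatorname{dist}(u,v)\le\lceil D(u,v)/a\rceil$.
3. For all $v$ and $r$, we have $n_v(r)\le|B(v,\lceil r/a\rceil)|$.

*Proof.* For part 1, give an uninformed agent age 0. Give an informed agent age one plus the number of rounds since it was informed. The variable $W$ has hazard rate $q_s$, so the age vector $x$ is a Markov chain with the following step. Each directed edge $(y,z)$ fires independently with probability $q_{x_y}$, where $q_0=0$. Positive ages increase by one. An uninformed agent with a firing incoming edge gets age 1.

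Since $q$ is nondecreasing, using common uniform variables for the firings preserves the coordinatewise order of states. For $x\ne0$, the expected time $\phi(x)$ until $v$ is informed is therefore nonincreasing in $x$. It is finite because $G$ is connected and $q\not\equiv0$.

Let $x^+$ be the state that follows $x$ if all edges out of informed agents fire. Every successor of $x$ lies between $x$ and $x^+$. By (2), the state after $a$ steps dominates $x^+$ with probability at least $1-Ne^{-L}\ge1/2$, and it always dominates $x$. Thus
$$\phi(x)\le a+\tfrac12\phi(x^+)+\tfrac12\phi(x).$$
Each one-step decrease of $\phi$ consequently lies in $[0,2a]$. Its conditional mean is 1 before $v$ is informed and 0 afterwards.

Let $Z$ be the total decrease in the first $2a$ steps. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{Z/(2a)}\le(1+1/a)^{2a}\le e^2$. On the event $D(u,v)\le2a$, the decrease $Z$ equals the initial value $\phi_0$. Hence
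$$2^{-L}\le e^{2-\phi_0/(2a)},$$
which gives $\phi_0\le2aL$. Every later state also has $\phi\le2aL$. By Markov's inequality, each further stretch of $4aL$ rounds informs $v$ with conditional probability at least $1/2$. Since $b=4aL^2$, part 1 follows.

For part 2, use the shortest-path representation. Except with probability $2N^22^{-L}$, all edge lengths are at most $a$, and all distinct pairs not adjacent in $H$ have shortest-path distance greater than $2a$. Cut a shortest path from $u$ to $v$ whenever the current piece reaches length $a$. This gives at most $\lceil D(u,v)/a\rceil$ pieces, each of length at most $2a$. The ends of each piece are adjacent in $H$.

For part 3, take a union bound over $u$ in part 2. It shows that $\mathcal I_v(r)\subseteq B(v,\lceil r/a\rceil)$ with probability at least $1-2N^32^{-L}>1/2$. ∎

Fix $r\in[2b,T]$, and put $\lambda=\lceil r/a\rceil\ge2\kappa$ and $\rho=6L^2\lambda$. We use the random-shift decomposition of Miller et al. (2013), with margins as in Elkin and Neiman (2016).

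**Lemma 5.** There are $L$ families of *clusters* $C\subseteq V$ with the following properties.

1. Each cluster has a root. Every member is within distance $\rho$ of the root, and the shortest $H$-paths from it to the root stay in the cluster.
2. Distinct clusters of one family are at distance greater than $2\kappa$.
3. For every $v$, some cluster contains $B(v,L\lambda)$.

*Proof.* Draw independent exponential variables $\delta_x$, $x\in V$, with mean $6L\lambda$. Put $f_x(v)=\delta_x-\operatorname{dist}(x,v)$ and
$$C_x=\{v:\ f_x(v)>f_y(v)+\lambda\text{ for all }y\ne x\}.$$
The nonempty sets $C_x$, with roots $x$, form one family.

A step towards $x$ raises $f_x$ by one and raises every other $f_y$ by at most one. So shortest paths to $x$ stay in $C_x$. Also, $v\in C_x$ implies $f_x(v)\ge f_v(v)\ge0$, so $\operatorname{dist}(x,v)\le\delta_x$. Since $f_x-f_y$ is 2-Lipschitz, the distance between $C_x$ and $C_y$ exceeds $\lambda\ge2\kappa$.

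For the same reason, $B(v,L\lambda)\subseteq C_x$ whenever $f_x(v)$ exceeds all the other $f_y(v)$ by more than $3L\lambda$. By memorylessness, the probability of this event is at least $e^{-1/2}$ times the probability that $f_x(v)$ is the largest. Summing over $x$ shows that the ball lies in a cluster with probability greater than $1/2$.

Take $L$ independent families. The probability that property 3 fails, or that some $\delta_x$ exceeds $\rho$, is at most $N2^{-L}+NLe^{-L}<1$. Fix an outcome in which neither happens. ∎

Assign each agent $v$ to one cluster that contains $B(v,L\lambda)$. Discard the clusters to which no agent is assigned.

**Lemma 6.** Each cluster $C$ contains a set $X_C$ that includes its assigned agents, and a panel with at most $\lambda$ hubs and size $m_C\le|X_C|$, such that
$$\sum_C|X_C|\sqrt{Kr/m_C}=\widetilde O\Big(\Gamma+\sum_u\sqrt{Kr/n_u(r)}\Big).$$

*Proof.* We first grow balls, as in Awerbuch and Peleg (1990). For $0\le j\le L$, let $X_j\subseteq C$ be the set of agents within distance $j\lambda$ of an assigned agent. Since $2^L>N$, some $j<L$ has $|X_{j+1}|\le2|X_j|$. Put $X=X_C=X_j$ and $X'=X_{j+1}$. Every $u\in X$ has all its $G$-neighbors in $X'$. By Lemma 4, it also has $n_u(r)\le2|X|$.

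Perform $\lambda$ greedy steps. In each step, choose an agent of $X'$ whose closed $G$-neighborhood contains the most uncovered agents of $X$, and mark these agents as covered. Let $w_1\ge\dots\ge w_\lambda\ge0$ be the numbers newly covered.

Choose $\ell$ to maximize $\ell w_\ell$. The first $\ell$ chosen agents are the hubs. Each takes $w=w_\ell$ of the agents that it newly covered as its helpers. The size $m=\ell w$ satisfies $m\le|X|$, and $w_i\le m/i$ for all $i$. At most $N$ of the $w_i$ are positive, so at most $Lm$ agents are covered.

**Case 1.** At least half of $X$ is covered. Then $m\ge|X|/(2L)\ge n_u(r)/(4L)$ for every $u\in X$. Hence
$$|X|\sqrt{Kr/m}\le2\sqrt L\sum_{u\in X}\sqrt{Kr/n_u(r)}.$$

**Case 2.** The uncovered set $Y$ has $|Y|>|X|/2$. Every agent of $X'$ has at most $w_\lambda\le m/\lambda$ neighbors in $Y$. Therefore
$$\sum_{u\in Y}d_u\le|X'|\,m/\lambda\le4|Y|\,m/\lambda.$$
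Jensen's inequality gives $\sum_{u\in Y}d_u^{-1/2}\ge\frac14|X|\sqrt{\lambda/m}$. Using $r\le\lambda a$ and then (1), we get
$$|X|\sqrt{Kr/m}\le4\sum_{u\in X}\sqrt{Ka/d_u}\le4\sqrt L\sum_{u\in X}\sqrt{K\theta(d_u)}.$$

Finally, $\theta(d_u)\le a\le T$, and each agent belongs to at most $L$ clusters. Summing over the clusters proves the lemma. ∎

We now describe the survey, assuming that words can be transmitted. Lemmas 8 and 9 implement the transmissions.

**Lemma 7.** Consider a panel of size $m=\ell w$. Let $K\le r\le T$, with $r\ge a$ if $w>1$. Suppose that each of the following operations takes $\widetilde O(r)$ rounds.

- Every hub *posts* a word, and the whole panel reads all the posts.
- Every helper sends a word to its hub, or every hub sends one common word to its helpers.

Then, in $\widetilde O(r)$ rounds, the panel can produce posts that determine a bracket of accuracy $8\sqrt{K/(mr)}$. Apart from idle pulls and pulls that transmit words, this costs regret $\widetilde O(\sqrt{Kmr}+m)$. The failure probability is $\widetilde O(NK)\,2^{-L}$.

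*Proof.* Put $h=\lceil K/\ell\rceil$ and $g=\max\{1,\lfloor\ell/K\rfloor\}$. Allocate each arm to exactly $g$ hubs, with at most $h$ arms per hub. Note that $h/g\le2K/\ell$.

Let $s^\star\ge0$ be the largest integer with $4^{s^\star}\le mr/K$. Initially all arms are active. In stage $s=1,\dots,s^\star$, each hub needs $\nu=\lceil L4^s/g\rceil$ fresh samples of each of its active arms. Since $h\le K\le r$, we have
$$\nu h\le3Lwr,\qquad \ell\nu h\le2LK4^s+K+\ell.\tag{4}$$

**Case 1: $w<8Lh$.** The arms of each hub are divided among its helpers in advance, with at most $\lceil h/w\rceil\le9Lh/w$ arms per helper. Each helper keeps track of which of its arms are active. It pulls each active arm $\nu$ times and reports the largest total to its hub. By (4), the pulls take at most $27L^2r$ rounds.

**Case 2: $w\ge8Lh$.** The hub keeps the list $\mathcal A$ of its active arms. If $\nu h\le r$, it takes the samples itself.

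Otherwise, it tells its helpers whether $\mathcal A$ is empty. If it is not, the hub plays through $\mathcal A$ exactly $\lceil r/|\mathcal A|\rceil$ times, which takes between $r$ and $2r$ rounds. After $a$ further rounds, each helper chooses uniformly among those of these pulls that reached it with latency at most $a$. A hub that is its own helper chooses uniformly from $\mathcal A$.

A helper has nothing to choose from with probability at most $e^{-aq_a}\le e^{-Q(a)}\le e^{-L}$. The latencies on each edge are exchangeable. So, given that all helpers have a choice, the chosen arms are independent and uniform on $\mathcal A$. By the Chernoff bound, a given arm is chosen by at least $w/(2h)$ helpers, except with probability $e^{-w/(8h)}\le e^{-L}$.

Each helper pulls its arm $\lceil2\nu h/w\rceil\le7Lr$ times and reports the arm and the total. For each arm, the hub adds the totals of the first $\lceil w/(2h)\rceil$ helpers that chose it, in a fixed order. This gives at least $\nu$ samples. The hub and its helpers make at most $4\nu h+w$ pulls in these steps.

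**Elimination.** In both cases, each hub posts the largest total among its active arms, or posts that it has none. All totals in a stage are based on the same number of samples. If $g=1$, the posts determine the largest empirical mean. If $g>1$, each hub has at most one arm, and the posts determine the pooled empirical mean of every active arm. Either way, an agent that keeps track of an arm knows both its estimate and the largest estimate. It deactivates the arm if the difference exceeds $2^{1-s}$.

Each estimate averages a fixed number of fresh rewards. This number is at least $L4^s$, and the rewards are selected without regard to their values. By Hoeffding's inequality, the error is at most $2^{-s}$, except with probability $2e^{-2L}$. Hence $k^\star$ survives, and every survivor of stage $s$ has gap at most $2^{2-s}$.

After the last stage, the smallest and largest surviving labels are reported to the hubs and posted. The overall smallest and largest labels form a bracket of accuracy $2^{2-s^\star}\le8\sqrt{K/(mr)}$.

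By (4), stage $s$ uses at most $8LK4^s+4K+5m$ sampling pulls, counting those that display $\mathcal A$. Each has gap at most $\min\{1,2^{3-s}\}$. We have $s^\star\le L$ and $K\le K2^{s^\star}\le\sqrt{Kmr}$, so the total cost is as claimed. A union bound gives the failure probability. ∎

The transmissions rely on the following events, for every starting round.

- **(E1)** Every directed edge delivers in a window of $a$ rounds.
- **(E2)** For every edge $uv$ of $H$, a rumor from $u$ that is relayed only inside $B(u,\kappa)$ reaches $v$ within $b$ rounds.
- **(E3)** In every team of class $c$, a rumor from any member that is relayed only inside the team reaches all members within $512L^2\theta(c)$ rounds.
- **(E4)** For every listener of class $c$, the edge from some parent delivers in a window of $L\theta(c)$ rounds.

The phases last $\widetilde O(T)$ rounds in total. By (2) and Lemmas 2–4, all these events hold except with probability $\widetilde O(N^4T)\,2^{-L}$. The next two lemmas describe executions in which they hold and no survey fails. An agent that is ever unable to follow its instructions plays arm 1 from then on.

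To *beep* is to play the high arm of a bracket whose two arms differ. In a *flood*, the sources beep throughout the window. Each other participant plays the low arm until it sees a participant beep, and then beeps for the rest of the window. A flood with no source produces no beeps. Thus one flood transmits one bit.

**Lemma 8.** For $r<2b$, let
$$m_r(c)=\max\big\{1,\ \min\{c,\lfloor r/\theta(c)\rfloor\}\big\}.$$
A short phase takes $\widetilde O(r)$ rounds and gives each agent $v$ a bracket of accuracy $8\sqrt{K/(m_r(c_v)r)}$. Apart from sampling, $v$ plays only arms from its new bracket or from the old brackets of agents in its class. Moreover,
$$\sum_v\sqrt{Kr/m_r(c_v)}=\widetilde O(\Gamma).$$

*Proof.* An agent of class $c$ with $\theta(c)>r$ runs a survey alone, with $\ell=w=1$.

Consider a team of class $c$ with $\theta(c)\le r$. It uses windows of $512L^2\theta(c)$ rounds. In the first window, each member plays the smallest label among its own low arm and the arms that it has seen teammates play in that window. In the second window, it does the same with its high arm and the largest label. By (E3), all members learn the smallest low arm and the largest high arm in the team. These form a common bracket.

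If its two arms agree, they equal $k^\star$, and the members keep this bracket. Otherwise, the team uses the common bracket for floods. It runs a survey with $m_r(c)$ hubs, each being its own helper. The hubs post one after another, with one flood per bit. A round of posts takes $m_r(c)\cdot\widetilde O(\theta(c))=\widetilde O(r)$ rounds, and all members read them.

After the surveys, the listeners with $\theta(c)\le r$ are updated layer by layer. For each layer, every agent plays its current low arm for $Lr$ rounds and then its current high arm for $Lr$ rounds. By (E4), each listener in the layer sees a low arm of some parent and a high arm of some parent. It adopts this pair, which is a bracket even if the two parents differ. The parents have already been updated, and $m_r(c)$ is nondecreasing in $c$, so the pair has the claimed accuracy.

Finally, $r/m_r(c)\le\max\{r/c,2\theta(c)\}$. By (1), $r<8L^3\theta(1)\le8L^3c\,\theta(c)$. Hence $r/m_r(c)\le8L^3\min\{T,\theta(c)\}$, and Lemma 3 gives the last claim. ∎

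**Lemma 9.** A long phase takes $\widetilde O(r)$ rounds and gives each agent assigned to a cluster $C$ a bracket of accuracy $8\sqrt{K/(m_Cr)}$. Apart from sampling, every agent plays only arms from its own old bracket.

*Proof.* Brackets change only at the end of the phase. Settled agents play $k^\star$ throughout. An unsettled agent that learns $k^\star$ during the phase continues to take part with its old bracket.

**Step 1: Announcement.** Each agent plays its low arm for $a$ rounds and its high arm for $a$ rounds. By (E1), everyone learns their neighbors' brackets and can then recognize their beeps. The neighbors of settled agents learn $k^\star$. From now on, every unsettled agent can send a word to its neighbors in $O(La)$ rounds, and all agents can do so at once.

**Step 2: Alarm.** For each bit position of an arm label and each of its two values, run a flood of $(\rho+\kappa)b$ rounds among all unsettled agents. The sources are those that knew $k^\star$ at the start of this step, provided that $k^\star$ has this value in this position. Every beep is truthful. So an agent that sees a beep for every position learns $k^\star$.

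We claim that if $z$ knew $k^\star$ at the start of the step, then every $v\in B(z,\rho+\kappa)$ knows it at the end. Here $z$ may be settled, and we may assume that $v$ did not already know $k^\star$. By (E2), each flood window contains a chain of deliveries from $z$ to $v$. If the chain has no settled agent, it carries the beep of $z$. Otherwise, the successor of its last settled agent has known $k^\star$ since Step 1, and the rest of the chain carries that agent's beep. This proves the claim.

**Step 3: Surveys.** Treat the $L$ families one after another, and the clusters of a family in parallel. Call a cluster *live* if its root does not know $k^\star$ after Step 2. By the claim, there is no settled agent within distance $\kappa$ of a live cluster.

The *depth* of a member is its distance to the root. In one *move*, a prescribed set $S$ of members of equal depth sends a common word. It uses one flood of $b$ rounds per bit, with participants $B(S,\kappa)$. In a live cluster, (E2) ensures that every $H$-neighbor of $S$ receives the word.

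The posts of hubs $i=1,\dots,\ell$ are first collected at the root along fixed shortest paths. Word $i$ is sent from depth $j$ to depth $j-1$ in move number $(2\kappa+1)i+\rho-j$. The posts are then distributed. In this second pass, all members of depth $j$ send word $i$ in move number $(2\kappa+1)i+j$.

Simultaneous senders of different words have depths that differ by at least $2\kappa+1$, so their sets of participants are disjoint. By Lemma 5, the same is true for different clusters. Thus the floods do not interfere, and every member reads every post. Since $\ell\le\lambda$, a round of posts takes $\widetilde O(\lambda)$ moves, or $\widetilde O(\lambda a)=\widetilde O(r)$ rounds.

The root begins by distributing one bit in this way. It beeps only if the cluster is live. In a cluster that is not live, nobody beeps, so all members read 0 and no survey takes place. In a live cluster, all members read 1, and the panel of Lemma 6 runs the survey of Lemma 7. Hubs and helpers exchange words as in Step 1.

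**Step 4: Update.** Repeat the alarm. If a cluster was not live, all its members now know $k^\star$. Every agent that knows $k^\star$ adopts the bracket $(k^\star,k^\star)$. Every other agent adopts the result of the survey in its assigned cluster.

Each step takes $\widetilde O(r)$ rounds. ∎

We can now prove Theorem 1. Pad phase $r$ to exactly $Pr$ rounds, where $2\le P=\widetilde O(1)$. The phases then cover the horizon. For an upper bound on the regret, we may count all of them in full.

Let $\epsilon_v(r)$ be the accuracy guaranteed to $v$ by Lemma 8 or Lemma 9, and put $\epsilon_v(K/2)=1$. Define
$$\Psi(r)=\begin{cases}\sum_v\sqrt{Kr/m_r(c_v)},&r<2b,\\[2pt] \sum_C|X_C|\sqrt{Kr/m_C},&r\ge2b.\end{cases}$$
In both cases, $r\sum_v\epsilon_v(r)\le8\Psi(r)$.

In phase $r$, every pull of $v$ other than a sampling pull has gap at most $\epsilon_v(r/2)+\epsilon_v(r)$. For a short phase, this uses the fact that all agents of one class start the phase with the same guarantee. Over all phases, these pulls cost $\widetilde O(NK+\sum_r\Psi(r))$.

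A panel's sampling costs $\widetilde O(m\sqrt{Kr/m}+m)$. Its size $m$ is at most the size of its team, or at most $|X_C|$, or equal to 1 for a lone agent. So all the sampling in phase $r$ costs $\widetilde O(\Psi(r)+N)$.

A union bound over (E1)–(E4) and the first failing survey shows that failures contribute only $\widetilde O(1)$ to the expected regret, because $2^{-L}\le(NKT)^{-20}$. There are at most $L$ phases, so Lemmas 6 and 8 give
$$\mathsf{Reg}_G(T)=\widetilde O\Big(NK+\Gamma+\max_{2b\le r\le T}\sum_v\sqrt{Kr/n_v(r)}\Big),\tag{5}$$
where an empty maximum is zero. By Lemma 1, this is $\widetilde O(\Lambda+NK)$. ∎

## B Proof of Theorem 2

For the upper bound, set $a=b=2M+1$, $\kappa=1$ and $H=G$. An agent that is signalling plays a single arm throughout each window of $a$ rounds. Its neighbors recover this arm exactly by majority. Floods advance one hop per window. Hence (E1) and (E2) hold surely for the decoded arms.

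In phases with $r<2b$, every agent surveys alone, so $m=1$ and $r/m\le\min\{2a,T\}$.

In the other phases, use Lemmas 5 and 9 with a simpler panel. A cluster with an assigned agent contains a ball of radius $\lambda$, so it has at least $m=\min\{\lambda,N\}$ members. Take $m$ of them as hubs, each being its own helper. Then $r/m\le a+T/N$ and $a\le T$. Only Case 1 of Lemma 7 occurs, and it makes no use of random latencies.

The panel sizes in each phase sum to at most $LN$. The accounting at the end of Appendix A therefore gives regret $\widetilde O(NK+N\max_r\sqrt{Kr/m})$, which is the claimed bound.

For the lower bound, let the adversary delete the first $M$ messages on every edge. Then $n_v(t)=1$ for $t\le M+1$, and $n_v(t)\le N$ for all $t$. The lower bound in Theorem 3 and the first claim of Lemma 1 are proved for any latencies that are independent of the rewards. Apply them with $s_v=\min\{M+1,T\}$ and with $s_v=T$. ∎

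## C Lower Bounds

**Proof of Theorem 3.** Only the first inequality remains. We localize the argument of Auer et al. (2002). Fix $\Delta\in(0,1]$ and put $\delta=\Delta/8$. In instance 0, all arms are Bernoulli with mean $1/2$. In instance $k$, the mean of arm $k$ is raised to $1/2+\delta$.

Fix an agent $v$ and let $t=t_v(\Delta)$. With probability at least $1/2$, the latencies satisfy $|\mathcal I_v(t)|\le n_v(t)$. Condition on such latencies and on the policy's internal randomness.

Let $\mathcal P$ be the set of pairs $(u,s)$, with $s\le t$, such that a rumor known to $u$ at the start of round $s$ is known to $v$ at the start of round $t$. This set contains $(v,1),\dots,(v,t)$, and
$$|\mathcal P|\le t\,|\mathcal I_v(t)|\le K/\Delta^2.$$
The arm played at any pair in $\mathcal P$ is a function of the rewards at earlier pairs in $\mathcal P$.

Let $N_k$ be the number of pulls of arm $k$ in $\mathcal P$. By the chain rule, the relative entropy between the laws of the rewards on $\mathcal P$ in instances 0 and $k$ is
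$$-\tfrac12\ln(1-4\delta^2)\,\mathbb E_0N_k\le4\delta^2\,\mathbb E_0N_k.$$
Let $Z_k$ be the fraction of the first $t$ rounds in which $v$ plays arm $k$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_k\mathbb E_kZ_k\le\frac1K+\sqrt{\frac{2\delta^2|\mathcal P|}{K}}\le\frac12+\frac1{\sqrt{32}}<\frac34.$$
After removing the conditioning, the regret of $v$, averaged over the instances $1,\dots,K$, is at least $\delta t/8=\Delta t_v(\Delta)/64$. These instances do not depend on $v$. Summing over $v$ and taking the supremum over $\Delta$ proves the theorem. ∎

**Proof of Corollary 1.** For the lower bound, Lemma 1 with $s_v=T$ gives $\sqrt{KNT}=\widetilde O(\Lambda+NK)$. At least half of the agents have $d_v\le2\bar d$, and by (1) these agents have $\theta(d_v)\ge\theta(\bar d)/2$. Hence $N\sqrt{K\min\{T,\theta(\bar d)\}}=O(\Gamma)$. The claim follows from Lemma 1 and Theorem 3.

For the upper bound, we use (5). Clearly $\Gamma\le F(d_{\min})$. Let $2b\le r\le T$ and $j=\lfloor(r-1)/a\rfloor\ge r/(2a)$. By (2), with probability greater than $1/2$, every directed edge delivers in each of the first $j$ windows of length $a$. So $n_v(r)$ is at least the size of the ball of radius $j$ around $v$ in $G$.

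This ball either equals $V$ or has at least $jd_{\min}/3$ agents, because the closed neighborhoods of every third vertex on a shortest path are disjoint. By (1),
$$\frac r{n_v(r)}\le\frac TN+\frac{6a}{d_{\min}}\le\frac TN+6L\,\theta(d_{\min}).$$
Since $\theta(d_{\min})\le a\le T$, substitution into (5) gives $\widetilde O(F(d_{\min}))$. Finally, (1) shows that $F(d_{\min})=O(F(\bar d))$ whenever $\bar d=O(d_{\min})$. ∎
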